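# Spectral Partitioning Two Nodes at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

McSherry's theorem says that a planted partition of a random graph can be recovered efficiently once the expected neighborhoods of different parts are far enough apart.

We give a short proof. To compare two nodes, we delete them, read a list of test vectors off a low rank approximation of the remaining graph, and check whether any vector on the list tells them apart. There is no random splitting, no preliminary clustering, and no cleanup. The algorithm is deterministic and needs slightly less separation than the original. We also show that the theorem as printed fails for extremely small failure probabilities, and that the range we cover is the best possible in general, up to a constant in the exponent.

## 1 Introduction

Minimum bisection, coloring, and clique are hard in the worst case, but each becomes tractable when a pronounced solution is planted in a random graph. Spectral algorithms for the three planted problems were given by Boppana [6], Alon and Kahale [1], and Alon, Krivelevich, and Sudakov [2]. McSherry [13] brought them under a single theorem, which allows any number of parts and any pattern of edge densities, and assumes no eigenvalue gap.

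A low rank approximation easily classifies most nodes. The difficulty is to classify all of them when the graph is sparse. The proof in [13], like the later ones in [3, 11, 14], builds an approximate clustering and then tracks the effect of its mistakes. In this paper we prove the theorem without building one.

### 1.1 Graph Partition Model

Let $\psi:\{1,\dots,n\}\to\{1,\dots,k\}$ divide $n\ge3$ nodes into $k\ge2$ parts, each of size at least an integer $s\ge1$. Let $P$ be a symmetric $k\times k$ matrix of probabilities, and put $G_{uv}=P_{\psi(u)\psi(v)}$. Each edge $\{u,v\}$ appears independently with probability $G_{uv}$, and $\widehat G$ is the adjacency matrix. Loops may be either sampled or omitted. We write $G_u$ for a column of $G$, and let $\sigma^2>0$ be an upper bound on the variances $P_{ij}(1-P_{ij})$.

**Planted Partition Problem:** From $\widehat G$, determine $\psi$ up to renaming of the parts.

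As in [13], the algorithm may use $k$, $s$, $\sigma$, and the allowed failure probability $\delta\in(0,1)$. Logarithms are natural.

### 1.2 Our Approach

We want to decide whether $G_u=G_v$ by looking at $\langle z,\widehat G_u-\widehat G_v\rangle$ for some test vector $z$. Two observations guide the choice.

- **Bad test vectors are harmless.** If $z$ is short, has no large coordinate, and is independent of the edges at $u$ and $v$, it picks up little noise. We can therefore try polynomially many such vectors.
- **One good test vector is enough.** In a low rank approximation, every part has at least one accurate column. If we try all differences of columns, we need not know which ones are accurate.

Large coordinates are the obstacle that led to the combinatorial projection of [13]. We exclude them by choosing test vectors from a set that has none. Put

$$L=\log(n/\delta),\qquad r^2=\sigma^2\Big(\frac{kn}{s}+L\Big),\qquad m=\log\frac{4r^2}{\sigma^2L}>1,$$

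$$B=\{z\in\mathbb R^{n-2}:\ |z|\le L/r,\ \ |z|_\infty\le m\}.$$

Once a pair $u\neq v$ is fixed, $x'$ denotes the vector $x$ with coordinates $u$ and $v$ deleted.

**Compare**$(u,v)$

1. Let $\widehat A$ be $\widehat G$ with rows and columns $u,v$ deleted. Let $H$ be its best approximation of rank at most $k$.
2. For each pair of remaining nodes $a,b$, let $z_{ab}$ maximize $\langle z,H_a-H_b\rangle$ over $z\in B$.
3. Answer "different" if $\langle z_{ab},\widehat G'_u-\widehat G'_v\rangle>16L$ for some $a,b$. Otherwise answer "same".

Ties in steps 1 and 2 are broken by a fixed rule that sees only $\widehat A$. Step 2 amounts to rescaling and clipping $H_a-H_b$ (Section 4.1). Correct answers for all pairs determine the partition. When $s=1$ we will simply compare the columns of $\widehat G$ instead.

### 1.3 Results

We begin with what the general theorem gives for the three classical problems.

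**Corollary 1** *There is a constant $c'$ for which the following can be recovered in polynomial time.*

- *A planted bisection with densities $q$ inside and $p<q$ across, with probability $1-\delta$, if $(q-p)^2>c'qL/n$.*
- *A planted coloring with $k$ equal classes and density $p$, with probability $1-\delta$, if $p>c'k(k^2+L)/n$.*
- *A planted clique of size $s$ in density $p$, with probability $1-1/n$, if $(\log^2 n)/n\le p\le 1/2$ and $c'\sqrt{pn}\le s\le n/2$.*

McSherry's general result [13, Theorem 4] assumes that $\sigma^2\gg(\log^6n)/n$ and that nodes in different parts satisfy

$$|G_u-G_v|^2>ck\sigma^2\Big(\frac ns+\log\frac n\delta\Big).\tag{1}$$

It promises recovery with probability $1-\delta$ over the graph and $1/k$ over the algorithm's coins. We prove it in the following form.

**Theorem 2** *There is an absolute constant $c$ with the following property. Suppose that whenever $\psi(u)\ne\psi(v)$,*

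$$|G_u-G_v|^2>c\sigma^2\Big(\frac{kn}s+\log\frac n\delta\Big)=cr^2,\tag{2}$$

*and that at least one of the following holds:*

*(a) $\sigma^2\ge(\log^2n)/n$ and $\delta\ge n\sigma^{\sigma\sqrt n}$;*

*(b) no two entries of $P$ differ by more than $100\sigma^2$.*

*Then a deterministic polynomial time algorithm recovers $\psi$ with probability at least $1-\delta$.*

Condition (2) is weaker than (1). Case (b) allows every $\delta$, and it applies whenever all entries of $P$ are at most $0.99$, or $\sigma\ge1/10$. Under McSherry's assumption on $\sigma$, the two cases together cover every $P$ for all $\delta\ge\exp(-\log^3n)$.

The bound on $\delta$ in (a) is the one hypothesis not printed in [13, Theorem 4], and it cannot be dropped. Section 4.2 gives instances satisfying (1), with $\delta=\sigma^{O(\sigma\sqrt n)}$, on which no algorithm meets the printed guarantee.

Corollary 1 follows by substitution. We take $\sigma^2=q,\ p,\ p$ respectively, and the squared distances are $n(q-p)^2$, $2p^2n/k$, and $(1-p)^2s$. Case (b) covers the first two problems. The clique falls under (b) if $\sigma\ge1/10$ and under (a) otherwise.

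### 1.4 Additional Related Work

The shortest earlier analysis we know is Vu's [15], which splits the nodes twice and projects onto singular vectors. It requires either a separation of order $\sigma\sqrt{n/s}+\sqrt{\log n}$, with no $\sigma$ on the second term, or a condition involving the least nonzero singular value of $G$. It therefore does not give McSherry's theorem for sparse graphs. Mao and Zhang [12] dispense with the splitting in the symmetric model.

Kumar and Kannan [11] and Awasthi and Sheffet [3] derive planted partition results from a deterministic proximity condition, the latter matching McSherry's dependence on $k$. They use an approximation algorithm for $k$-means and a convergence analysis of Lloyd's iteration. Giraud and Verzelen [9] obtain a condition without the factor $k$ by semidefinite programming, with the largest edge probability in place of $\sigma^2$.

Our argument is closest to Mitra's [14], who applies Bernstein's inequality along differences of estimated centers. He finds those centers by sample splitting and $k$-means, and so must count misclassified points and bound their effect on the centers. His separation condition also multiplies the logarithm by $kn/s$.

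Several of our ingredients are borrowed. Lemma 3 and the averaging over columns in Lemma 7 come from [13]; we prove both again. Deleting a node to gain independence is a familiar device, used for block models by Gao, Ma, Zhang, and Zhou [8]. Comparing two points along the differences of all other pairs appears in Bunea, Giraud, Royer, and Verzelen [7] (see also [9, Section 3.4.1]), where it serves to estimate variances. Lemma 6 is the usual calculation behind the inequalities of Bernstein and Bennett [5]. Our contribution is to combine these with maximization over $B$, so that the clustering stage disappears.

### 1.5 Paper Outline

Section 2 states the two standard results we use, the Eckart–Young theorem and a norm bound for random matrices. Both have counterparts among the results quoted in [13]. Section 3 proves Theorem 2. Section 4 discusses running time and the range of $\delta$.

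## 2 Linear Algebra

### 2.1 Norms and Low Rank Approximation

For vectors, $|x|$ is the Euclidean length and $|x|_\infty$ is the largest absolute coordinate. For matrices, $|X|$ is the spectral norm and $|X|_F^2=\sum_a|X_a|^2$. Passing to a submatrix does not increase $|X|$, and $|X|_F^2\le\operatorname{rank}(X)\,|X|^2$.

The Eckart–Young theorem [10] says that truncating the singular value decomposition of $\widehat A$ to $k$ terms gives a matrix $H$ that minimizes $|\widehat A-H|$ among matrices of rank at most $k$.

**Lemma 3** *If $A$ has rank at most $k$, then $|H-A|_F^2\le8k|\widehat A-A|^2$.*

**Proof:** We have $|H-A|\le|H-\widehat A|+|\widehat A-A|\le2|\widehat A-A|$, and $H-A$ has rank at most $2k$. □

### 2.2 Random Matrices

**Theorem 4 (Bandeira and van Handel [4, Corollary 3.12 and Remark 3.13])** *There is an absolute constant $C_1$ with the following property. Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, lie in $[-1,1]$, and have mean zero and variance at most $\sigma^2$. Then for all $t\ge0$,*

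$$\Pr\big[\,|X|>C_1(\sigma\sqrt n+\sqrt t)\,\big]\le ne^{-t}.$$

The hypotheses of Theorem 2 give $1<L\le\sigma^2n$. In case (a) this is because $L\le\sigma\sqrt n\log(1/\sigma)$ and $\log(1/\sigma)\le\log n\le\sigma\sqrt n$. In case (b) it is because $c\sigma^2L<|G_u-G_v|^2\le10^4\sigma^4n$, and we may take $c\ge10^4$.

Now take $t=2\sigma^2n$, so that $ne^{-t}\le\delta^2/n$. With probability at least $1-\delta/2$,

$$|\widehat G-G|\le C\sigma\sqrt n,\qquad\text{where } C=3C_1+1.\tag{3}$$

The added $1$ accounts for the diagonal when loops are omitted.

## 3 Spectral Graph Partitioning

We assume the hypotheses of Theorem 2, with $c$ sufficiently large in terms of $C$.

If $s=1$, the columns of $\widehat G$ already suffice. By (3), each $\widehat G_u$ is within $C\sigma\sqrt n$ of $G_u$. By (2), columns of $G$ from different parts are more than $4C\sigma\sqrt n$ apart. So $\psi(u)=\psi(v)$ exactly when $|\widehat G_u-\widehat G_v|\le2C\sigma\sqrt n$.

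From now on $s\ge2$. The triangle inequality reduces the analysis of **Compare** to two conditions.

**Observation 5** ***Compare**$(u,v)$ answers correctly if both of the following hold.*

- *Noise: $|\langle z_{ab},\widehat G'_x-G'_x\rangle|\le8L$ for all $a,b$ and both $x\in\{u,v\}$.*
- *Signal: if $\psi(u)\ne\psi(v)$, then $\langle z_{ab},G'_u-G'_v\rangle>32L$ for some $a,b$.*

### 3.1 The Noise

**Lemma 6** *With probability at least $1-\delta/2$, the noise condition holds for every pair $u,v$.*

**Proof:** Fix $u,v,a,b$ and condition on $\widehat A$. This fixes $z=z_{ab}\in B$ and reveals no edge at $u$. The coordinates of $\xi=\widehat G'_u-G'_u$ are thus still independent and centered. They lie in $[-1,1]$ and have variance at most $\sigma^2$. Since $e^y\le1+y+e^my^2/2$ for $|y|\le m$,

$$\mathbb E\,e^{\pm\langle z,\xi\rangle}\le\prod_i\Big(1+\frac{e^m\sigma^2z_i^2}2\Big)\le\exp\Big(\frac{e^m\sigma^2L^2}{2r^2}\Big)=e^{2L}.$$

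By Markov's inequality, $\Pr[\,|\langle z,\xi\rangle|>8L\,]\le2e^{-6L}$. Summing over ordered quadruples $(u,v,a,b)$ gives at most $2n^4e^{-6L}=2\delta^6/n^2\le\delta/2$. □

### 3.2 The Signal

Fix $u,v$ in different parts and put $w=G_u-G_v$. Deleting them removes at most one node from any part, so every part keeps at least half its nodes. We first show that our list is nearly as good as all of $B$, and then that $B$ contains a good vector.

**Lemma 7** *If (3) holds, there are $a,b$ such that $\langle z_{ab},w'\rangle\ge\langle z,w'\rangle-16CL$ for every $z\in B$.*

**Proof:** Let $A$ be $G$ with rows and columns $u,v$ deleted. It has rank at most $k$, so Lemma 3 gives $|H-A|_F^2\le8kC^2\sigma^2n$. At least $s/2$ columns of $A$ equal $G'_u$. One of them, say column $a$, therefore satisfies

$$|H_a-G'_u|^2\le16C^2\sigma^2kn/s\le(4Cr)^2.$$

Choose $b$ in the same way for $v$. Then $h=H_a-H_b$ is within $8Cr$ of $w'$, so $|\langle z,h-w'\rangle|\le8CL$ for all $z\in B$. By the choice of $z_{ab}$,

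$$\langle z_{ab},w'\rangle\ge\langle z_{ab},h\rangle-8CL\ge\langle z,h\rangle-8CL\ge\langle z,w'\rangle-16CL.\qquad\square$$

**Lemma 8** *Let $K=16C+33$. Some $z\in B$ has $\langle z,w'\rangle\ge KL$.*

**Proof:** Take $z=tw'\in B$, where $t=\min\{L/(r|w|),\ m/|w|_\infty\}$. As $w$ is constant on each part, $|w'|^2\ge|w|^2/2$. Writing $Q=|w|^2/|w|_\infty$, we get

$$\langle z,w'\rangle\ge\tfrac12\min\{L|w|/r,\ mQ\}.$$

By (2), $L|w|/r>\sqrt c\,L\ge2KL$. It remains to check that $mQ\ge2KL$, and since $m>1$ we may assume $Q<2KL$. From (2) and $|w|^2\ge s|w|_\infty^2$ we have three bounds:

$$Q>\frac{c\sigma^2L}{|w|_\infty},\qquad Q\ge s|w|_\infty,\qquad Q\ge\sqrt s\,|w|>\sqrt c\,\sigma\sqrt n.$$

The first gives $1\ge|w|_\infty>c\sigma^2/(2K)\ge100\sigma^2$. This rules out (b), so (a) holds and $L\le\sigma\sqrt n\log(1/\sigma)$. By the third bound, it now suffices to show that $m\ge\log(1/\sigma)$.

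Every entry of $P$ is within $2\sigma^2$ of $0$ or $1$. So $|w|_\infty>2\sigma^2$ forces $|w|_\infty\ge1-4\sigma^2\ge1/2$, and the second bound gives $s\le2Q<4KL$. Hence

$$e^m>\frac{4n}{sL}>\frac n{KL^2}\ge\frac1{K\sigma^2\log^2(1/\sigma)}\ge\frac1\sigma.$$

The last step holds because $\sigma^2<2K/c$ and $c$ is large in terms of $K$. □

**Proof of Theorem 2:** With probability at least $1-\delta$, both (3) and the conclusion of Lemma 6 hold. For every pair in different parts, Lemmas 7 and 8 then supply $a,b$ with $\langle z_{ab},w'\rangle\ge33L$. By Observation 5, **Compare** is correct on all pairs. Its running time is polynomial, as we check next. □

## 4 Observations and Extensions

### 4.1 Implementation Details

Maximizing $\langle z,h\rangle$ over $B$ takes one sort. If $m\operatorname{sign}(h)$ has length at most $L/r$, it is optimal. Otherwise let $z$ be $\lambda h$ with its coordinates clipped to $[-m,m]$, where $\lambda>0$ is chosen so that $|z|=L/r$. After sorting the $|h_i|$, we find $\lambda$ in one pass. Coordinate by coordinate, this $z$ maximizes $\langle z,h\rangle-|z|^2/(2\lambda)$ over the cube $|z|_\infty\le m$. No vector of $B$ is longer than $z$, so it also maximizes $\langle z,h\rangle$ over $B$.

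A call to **Compare** thus costs one singular value decomposition and $O(n^3\log n)$ further operations. Solving steps 1 and 2 only to within an additive $1$ changes nothing but the constants. Comparing each node with one representative of each part found so far takes at most $nk$ calls. The algorithm is slower than that of [13], which is the price we pay for independence without splitting.

### 4.2 Very Small Failure Probabilities

The following example is not needed for Theorem 2. It shows that the bound on $\delta$ in case (a) belongs to the problem rather than to our proof.

**Proposition 9** *Fix $c\ge1$, and let $\sigma=\sigma(n)\to0$ with $\sigma^2\ge(\log^2n)/n$. Put*

$$p=\sigma^2,\qquad s=\lceil4\sigma\sqrt{cn}\,\rceil,\qquad\delta=p^{s+1}/3.$$

*For large $n$, a clique of size $s$ planted in density $p$ satisfies (1) with $k=2$. Yet for every algorithm there is a placement of the clique such that, with probability greater than $\delta$ over the graph, the algorithm's chance of success is below $1/2$.*

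**Proof:** The left side of (1) is $(1-p)^2s$. The right side is

$$2cp\big(n/s+\log(3n)+(s+1)\log(1/p)\big)\le s/8+o(s),$$

so (1) holds for large $n$.

Fix a set $T$ of $s+1$ nodes, and consider the $s+1$ placements of the clique inside $T$. Under each of them, all possible edges within $T$ are present with probability at least $p^{s+1}$. Conditioned on this event, the graph has the same distribution under every placement.

On any given graph, at most two partitions are output with probability $1/2$ or more. So for some placement, the conditional probability of drawing a graph on which the algorithm's chance of success is at least $1/2$ is at most $2/(s+1)\le1/2$. For that placement, the remaining graphs have unconditional probability at least $p^{s+1}/2>\delta$. □

Here $\delta=\sigma^{O(\sigma\sqrt n)}$, which matches (a) up to a constant in the exponent. With $\sigma^2=(\log^7n)/n$ we get $\log(1/\delta)=O(\log^{4.5}n)$. The example therefore also meets the restriction $\delta\ge\exp(-\log^6n)$ that [13] imposes on its corollaries.

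### 4.3 Future Directions

The factor $k$ in (2) is needed only to pass from the spectral norm to the Frobenius norm in Lemma 3. It would be interesting to find an equally simple list of candidate columns that contains a point within $O(\sigma\sqrt{n/s+L})$ of every $G'_u$. Such a list would remove that factor.
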